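# What Extra Capacity Buys in Scheduling Parallel-Task Jobs: Exact Approximation Thresholds for Small Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cluster model of Shafiee and Ghaderi, a job is complete when its last task finishes. Each task has a size and a set of permitted machines, and a machine can run any set of tasks that fits in its capacity. All jobs are available at time zero, and the objective is the total weighted completion time.

We ask how close a polynomial-time scheduler can come to the optimum if it receives $c\ge1$ times the capacity of every machine, but no extra speed. We answer this exactly, up to an arbitrary $\epsilon>0$, when task sizes are a sufficiently small constant fraction of the capacities and $\mathrm P\ne\mathrm{NP}$.

With preemption and migration, the best ratio is $\max\{1,2/c\}$. Without migration, it is $2c/(2c-1)$. For non-preemptive scheduling with machine-independent processing times, it is $2c/(2c-1)$ up to $c=2$, then $2c/(3c-3)$, and it reaches $1$ at $c=3$. In particular, for small tasks and no extra capacity, we obtain a tight non-preemptive $(2+\epsilon)$-approximation. The algorithms also handle arbitrary sizes if each capacity is further increased by $O(\log^2(2/\epsilon))$ times the largest task size.

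## 1 Introduction

Data-parallel frameworks divide a job into tasks and run many tasks side by side on each machine. Shafiee and Ghaderi [1] model this by three constraints:

- *Packing:* the tasks running on a machine must fit in its capacity.
- *Synchronization:* a job waits for its slowest task.
- *Placement:* a task may use only certain machines, and its duration may depend on the machine.

For the total weighted completion time, they obtain approximation ratios of $6+\epsilon$ with migration and $24$ without it.

In this model an operator can enlarge a machine, for example by adding memory, without making it faster. Doubling the speed halves every completion time. Doubling the capacity has no such automatic effect, because no task becomes shorter. It is therefore natural to ask:

> How much extra capacity does an efficient scheduler need to do as well as an optimal scheduler on the original cluster, and what can it achieve with less?

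We concentrate on machines that hold many tasks at once. In this regime, and up to a factor $1+\epsilon$ in cost, the required capacity factor is $2$ with migration. It is $3$ without preemption if durations do not depend on the machine. If they do, and migration is forbidden, no fixed factor suffices for all $\epsilon$. We determine the whole trade-off in each case.

### 1.1 Related Work

If each machine runs one task at a time and each task has one permitted machine, the problem is concurrent open shop. It has $2$-approximations (see [5]). This is optimal under the Unique Games Conjecture [7], and indeed unless $\mathrm P=\mathrm{NP}$ [6]. Murray, Khuller and Chao [4] give constant ratios when each machine is replaced by a cluster of parallel machines, with every task tied to one cluster.

With placement choices but no packing, the problem is order scheduling on unrelated machines. Correa, Skutella and Verschae [2] give a non-preemptive $27/2$-approximation for it. Lindermayr, Liu and Megow [3] give a preemptive $(2+\epsilon)$-approximation for general rate polytopes. Combined with the rounding of [15], this already covers the case $c=1$ of our result with migration. Their non-preemptive framework loses a factor $2e$ on top of a makespan guarantee.

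Extra machines are a classical form of resource augmentation [9], and extra speed has been studied for flow time in concurrent open shop [10]. We know of no earlier result on the trade-off between capacity and group completion times.

Several of our tools are borrowed.

- Stretching an LP solution at random is the Slow-Motion method [11, 12], also used in [1].
- Fixing deadlines first and then solving a feasibility problem follows [13, 14].
- Our final rounding steps are those of Shmoys and Tardos [15] and of Beck and Fiala [16, 17].
- Our reductions follow the pattern of [6, 7], starting from a theorem of Guruswami and Lee [8].

The main new ingredients are Lemmas 1, 5 and 7, which turn *expected* completion times into *guaranteed* ones at the best possible cost in capacity.

### 1.2 Main Contributions

For $c>1/2$, define

$$
\rho_1(c)=\max\Big\{1,\frac2c\Big\},\qquad 
\rho_2(c)=\frac{2c}{2c-1},\qquad
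\rho_3(c)=\begin{cases}\rho_2(c)&c\le2,\\[2pt] \dfrac{2c}{3c-3}&2\le c\le3,\\[4pt] 1&c\ge3.\end{cases}
$$

Let $m_i$ be the capacity of machine $i$, and let $A_i$ be the largest size of a task permitted on it. Our algorithms are deterministic, and their ratios compare against the optimum for the capacities $m_i$.

- **Migration Allowed.** We obtain ratio $(1+\epsilon)\rho_1(c)$ using capacities $cm_i+A_i$ (Theorem 1).

- **Migration Not Allowed.** We obtain a non-preemptive schedule with ratio $(1+\epsilon)\rho_2(c)$ using capacities $cm_i+O(\log^2(2/\epsilon))A_i$ (Theorem 2). If $A_i\le\delta m_i$ for all $i$ and $\delta$ is small, this gives ratio $2+O(\delta\log^2(1/\delta))$ with *no* extra capacity. For such instances it improves on the $24$ of [1] and, for unit sizes, on the $27/2$ of [2].

- **Machine-Independent Processing Times.** With the same capacities, the non-preemptive ratio improves to $(1+\epsilon)\rho_3(c)$ (Theorem 3).

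- **Matching Lower Bounds.** For $c\ge1$, beating any of the three curves where it exceeds $1$ is NP-hard, even for arbitrarily small tasks of equal size (Theorem 4).

## 2 Formal Problem Statement

**Cluster and Job Model.** Job $j$ has weight $w_j>0$ and a set of tasks. We write $j(k)$ for the job of task $k$. Task $k$ has a size $a_k$, a placement set $\mathcal M_k$, and a processing time $p_k^i$ on each $i\in\mathcal M_k$. Sizes, processing times and capacities are positive integers. We assume $A_i\le m_i$, and call an instance *$\delta$-small* if $A_i\le\delta m_i$ for all $i$. Whenever a task $k$ and a machine $i$ appear together, it is understood that $i\in\mathcal M_k$.

**Schedules.** Time is continuous, and all tasks are available at time $0$. A task runs on at most one machine at a time. On machine $i$ it progresses at rate $1/p_k^i$, and it finishes when its progress reaches $1$. The *height* of a machine is the total size of its running tasks. A schedule *uses capacities $b_i$* if the height of each machine $i$ never exceeds $b_i$.

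**Preemption and Migration.** A non-preemptive schedule runs each task without interruption on one machine. A preemptive schedule may interrupt tasks. If migration is allowed, it may also resume them on other machines.

**Main Objective.** We minimize $\sum_jw_jC_j$, where $C_j$ is the time at which the last task of job $j$ finishes. OPT denotes the optimum for capacities $m_i$ under the preemption rule being considered. Removing idle time shows that some optimal schedule ends by $T=\sum_k\max_ip_k^i$.

Throughout, $x^+=\max\{x,0\}$ and $0<\epsilon\le1$. The parameters $\epsilon$ and $c>1/2$ of the algorithms are rational.

## 3 Scheduling When Migration Is Allowed

Since $\rho_1$ is constant for $c\ge2$, we assume $c\le2$ in this section and write $\rho=2/c\ge1$.

### 3.1 Relaxed Linear Program (LP1)

Let $d_{-1}=0$ and $d_l=(1+\epsilon)^l$ for $0\le l\le L$, where $L$ is least with $d_L\ge T$. Let $I_l=(d_{l-1},d_l]$.

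The variable $u_{kr}$ indicates that task $k$ finishes in $I_r$. For $l\le r$, the variable $y_{kr}^{il}$ is the fraction of $I_l$ that task $k$ spends on machine $i$ in that event, and is zero otherwise. Program (LP1) minimizes $\sum_jw_jC_j$ over nonnegative variables subject to

$$
\sum_ru_{kr}=1,\qquad \sum_rd_ru_{kr}\le C_{j(k)}\qquad\text{for all }k,\tag{1}
$$

$$
\sum_iy_{kr}^{il}\le u_{kr}\ \ (l\le r),\qquad \sum_i\sum_{l\le r}\frac{|I_l|\,y_{kr}^{il}}{p_k^i}=u_{kr}\qquad\text{for all }k,r,\tag{2}
$$

$$
\sum_k\sum_{r\ge l}a_ky_{kr}^{il}\le m_i\qquad\text{for all }i,l.\tag{3}
$$

No task finishes before time $1$. Hence an optimal schedule gives a solution of value at most $(1+\epsilon)\mathrm{OPT}$.

### 3.2 Scheduling Algorithm: SparePack-1

**Step 1: Set deadlines.** Solve (LP1), obtaining values $\tilde C_j$. Set $D_k=\rho\tilde C_{j(k)}$.

**Step 2: Find rates.** By linear programming, find functions $f_k^i\ge0$, constant between consecutive deadlines and zero outside $(0,D_k]$, such that

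$$
\sum_if_k^i(t)\le1,\qquad \sum_i\frac1{p_k^i}\int f_k^i\ge1\qquad\text{for all }k,t,\tag{4}
$$

$$
\sum_ka_kf_k^i(t)\le cm_i\qquad\text{for all }i,t.\tag{5}
$$

**Step 3: Pack.** Treat each interval between consecutive deadlines (starting from time $0$) as in [15]. On machine $i$, sort the tasks by nonincreasing size and pour the amounts $f_k^i$, in this order, into slots that each hold a total of $1$. By (4), this defines a fractional matching between tasks and slots. Write it as a convex combination of matchings, and run each matching for its share of the interval. Tasks are removed once they finish.

### 3.3 Performance Guarantee

**Theorem 1.** *When preemption and migration are allowed, SparePack-1 uses capacities $cm_i+A_i$ and has cost at most $(1+\epsilon)\rho_1(c)\,\mathrm{OPT}$.*

The point is to show that Step 2 is feasible. We first satisfy a weaker form of (5).

**Lemma 1.** *There are step functions $f_k^i\ge0$, zero outside $(0,D_k]$, that satisfy (4) and*

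$$
\int_0^t\sum_ka_kf_k^i\le cm_it\qquad\text{for all }i\text{ and }t>0.\tag{6}
$$

*Proof.* View the solution of (LP1) as step functions $y_{kr}^i(s)$ supported on $(0,d_r]$. Put $z_{kr}=d_r/\tilde C_{j(k)}$. We rescale each of these functions to end at $D_k$ and give it weight $(2-z_{kr})^+$:

$$
f_k^i(t)=\sum_r(2-z_{kr})^+\,\frac{z_{kr}}\rho\;y_{kr}^i\Big(\frac{z_{kr}t}\rho\Big).
$$

Since $z(2-z)^+\le1\le\rho$, (2) gives $\sum_if_k^i(t)\le\sum_ru_{kr}=1$. By (1) and (2), the total progress of task $k$ is

$$\sum_r(2-z_{kr})^+u_{kr}\ge2-\sum_rz_{kr}u_{kr}\ge1.$$

Finally, $s\le z_{kr}t/\rho$ implies $(2-z_{kr})^+\le(2-\rho s/t)^+$. Therefore, by (3),

$$
\int_0^t\sum_ka_kf_k^i=\sum_{k,r}a_k(2-z_{kr})^+\!\int_0^{z_{kr}t/\rho}\!y_{kr}^i(s)\,ds\le m_i\int_0^\infty\Big(2-\frac{\rho s}t\Big)^+ds=cm_it.\qquad\square
$$

The next lemma has the flavor of Galvin's theorem on list edge coloring [19]. We prove it by duality.

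**Lemma 2.** *The linear program of Step 2 is feasible.*

*Proof.* Suppose not, and let $D=\max_kD_k$. Farkas' lemma gives numbers $\nu_k\ge0$ and nonnegative step functions $g_k$ on $(0,D_k]$ and $\pi_i$ on $(0,D]$ such that

$$
\nu_k/p_k^i\le g_k(t)+a_k\pi_i(t)\qquad(0<t\le D_k),\tag{7}
$$

$$
\sum_k\nu_k>\sum_k\int g_k+\sum_icm_i\int\pi_i.\tag{8}
$$

Let $g_k^\uparrow$ be the nondecreasing rearrangement of $g_k$ on $(0,D_k]$. Let $\pi_i^\downarrow$ be the nonincreasing rearrangement of $\pi_i$ on $(0,D]$.

Take $t<D_k$ that is not a breakpoint of either. The set $\{s:g_k(s)\le g_k^\uparrow(t)\}$ has measure greater than $t$, while $\{s:\pi_i(s)>\pi_i^\downarrow(t)\}$ has measure at most $t$. Apply (7) at a point of the first set outside the second. This shows that (7) holds almost everywhere for $g_k^\uparrow$ and $\pi_i^\downarrow$.

Multiply the rearranged inequality by the function $f_k^i$ of Lemma 1, integrate, and sum. By (4),

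$$
\sum_k\nu_k\le\sum_k\int g_k^\uparrow+\sum_i\int\pi_i^\downarrow\sum_ka_kf_k^i .
$$

Each $\pi_i^\downarrow$ is a nonnegative combination of indicators of intervals $(0,t]$. So (6) bounds the last term by $\sum_icm_i\int\pi_i^\downarrow$. Rearrangement preserves integrals, so this contradicts (8). $\square$

*Proof of Theorem 1.* By Lemma 2 and (4), task $k$ finishes by $D_k$. The cost is thus at most $\rho\sum_jw_j\tilde C_j\le(1+\epsilon)\rho\,\mathrm{OPT}$.

In any matching of Step 3, the task in the first slot of machine $i$ has size at most $A_i$. The task in any later slot is no larger than the weighted average size in the preceding slot, which is full. The height is therefore at most $A_i+\sum_ka_kf_k^i\le A_i+cm_i$. $\square$

## 4 Scheduling When Migration Is Not Allowed

Rescaling as in Lemma 1 breaks tasks into parts. We now need a transformation that keeps them whole.

### 4.1 Relaxed Linear Program (LP2)

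Let $\eta$ be the largest power of two with $\eta\le\epsilon/24$. In this section and the next, put

$$d_l=(1+\eta)^l,\qquad e_l=(1+5\eta)d_l\qquad(l\ge0).$$

The *level* of a time $C\ge1$ is the least $l$ with $C\le d_l$. For this $l$ we have $e_l\le\theta C$, where $\theta=(1+\eta)(1+5\eta)$. Note that $\theta^2\le\exp(12\eta)\le1+\epsilon$.

Let $g_l$ be the power of two in $(\eta^4d_l/2,\ \eta^4d_l]$, and let $G_l=g_l/\eta^2$. An *option* $o$ consists of a task $k$, a machine $i$, a level $l(o)=l$, and an interval $I_o=[s,s')$ with $0<s<s'\le e_l$. There are two kinds.

- **Long options**, used when $p_k^i>\eta G_l$. The endpoints are multiples of $g_l$, and $|I_o|\ge p_k^i$. We set $n_o=1$.
- **Short options**, used when $p_k^i\le\eta G_l$. The endpoints are consecutive multiples of $G_l$. We set $n_o=\lfloor(1-\eta)G_l/p_k^i\rfloor$, which is at least $(1-2\eta)G_l/p_k^i$.

An option stands for running the task in a uniformly random one of $n_o$ disjoint positions inside $I_o$. Its *height* is $h_o=a_k/n_o$. For capacities $b_i$, consider the constraints

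$$
x\ge0,\qquad\sum_{o\text{ of task }k}x_o=1\quad\forall k,\qquad\sum_{o\text{ on }i:\ t\in I_o}h_ox_o\le b_i\quad\forall i,t.\tag{9}
$$

It suffices to impose the last family at left endpoints of options.

Program (LP2) uses the options whose level is at most that of $T$. It minimizes $\sum_jw_jC_j$ subject to (9) with $b_i=m_i$ and

$$\sum_{o\text{ of task }k}e_{l(o)}x_o\le C_{j(k)}\qquad\text{for all }k.$$

### 4.2 Scheduling Algorithm: SparePack-2

**Step 1: Set deadlines.** Solve (LP2), obtaining values $\tilde C_j$. Set $D_k=\rho_2(c)\tilde C_{j(k)}$.

**Step 2: Find a fractional assignment.** Solve (9) with $b_i=cm_i$, allowing for task $k$ only the options whose level is at most that of $D_k$.

**Step 3: Round and pack.** Choose one option for each task and run the task inside its interval, as in Lemma 6.

### 4.3 Performance Guarantee

**Theorem 2.** *SparePack-2 returns a non-preemptive schedule of cost at most $(1+\epsilon)\rho_2(c)\,\mathrm{OPT}$. It uses capacities $cm_i+\kappa(\epsilon)A_i$, where $\kappa(\epsilon)=O(\log^2(2/\epsilon))$. The bound also holds if OPT may preempt without migrating.*

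**Definition 1 (Fractional schedule).** A *run* of task $k$ on machine $i$ is an interval $[S,C)$ with $S\ge0$ and $C=S+p_k^i$. A *fractional schedule* gives each task a finitely supported probability distribution on its runs. It uses capacities $b_i$ if the expected height of machine $i$ never exceeds $b_i$.

**Definition 2 (Lanes).** A *lane* is a finite set of disjoint runs on one machine, together with a nonnegative *width*. A task may have several runs in a lane. The *coverage* of task $k$ by a finite family of lanes is

$$\frac1{a_k}\sum_{\text{lanes}}(\text{width})\times(\text{number of runs of }k\text{ in the lane}).$$

The next two lemmas pass between fractional schedules, lanes and options. They are proved in Appendix A.

**Lemma 3.** *(a) A fractional schedule using capacities $b_i$ decomposes into lanes of total width at most $b_i$ on each machine $i$. A run of task $k$ with probability $x$ lies in lanes of total width $a_kx$.*

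*(b) Lanes of total width at most $b_i$ on each machine $i$, with every coverage at least $1$, yield a fractional schedule that uses capacities $b_i$ and only their runs.*

**Lemma 4.** *For every fractional schedule using capacities $b_i$, there is a solution of (9) with the following property. For all $k$ and $l$, the total value of the level-$l$ options of task $k$ equals the probability that its completion time has level $l$.*

The central step is to take two Slow-Motion selections from a lane, with complementary parameters $U$ and $1-U$. Together they always fit in one lane.

**Lemma 5 (Folding).** *Suppose a fractional schedule uses capacities $m_i$, and task $k$ has expected completion time at most $\mu_k$. Then some fractional schedule uses capacities $cm_i$ and completes every task $k$ by $D_k=\rho_2(c)\mu_k$ with probability $1$.*

*Proof.* Decompose the schedule by Lemma 3(a), and fix a lane of width $\beta$. Draw $U$ uniformly from $[0,1]$. For each run $[S,C)$ of a task $k$ in the lane, make one copy if $C\le UD_k$ and another if $C\le(1-U)D_k$. Place all copies back to back from time $0$, in order of their deadlines.

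Fix $t$. The copies of the first kind with deadline at most $t$ come from disjoint runs inside $[0,Ut]$. Those of the second kind come from disjoint runs inside $[0,(1-U)t]$. Their total length is at most $t$. Since this holds for all $t$, every copy meets its deadline.

The construction has finitely many outcomes. Keep each as a lane whose width is $c\beta$ times its probability. The total width on machine $i$ is then at most $cm_i$.

A run ending at $C$ receives $2(1-C/D_k)^+$ copies in expectation. So the coverage of task $k$ is

$$
2c\;\mathbb E\big[(1-C/D_k)^+\big]\ge2c\Big(1-\frac1{\rho_2(c)}\Big)=1 .
$$

Lemma 3(b) completes the proof. $\square$

**Lemma 6.** *Let $H=2+4\log_2(1/\eta)$ and $\kappa(\epsilon)=H(4H+1)$. Any solution of (9) can be converted in polynomial time into a non-preemptive schedule using capacities $b_i+\kappa(\epsilon)A_i$. Each task runs inside the interval of one of its options of positive value.*

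*Proof.* A dyadic interval has the form $[r2^h,(r+1)2^h)$ with integers $r,h$. Split each $I_o$ into maximal dyadic intervals, called its *pieces*. A short option has one piece. An option of level $l$ has at most two pieces of each length, and these lengths lie between $g_l$ and $e_l<2^Hg_l$. So each option has at most $2H$ pieces.

No piece starts at $0$, so a piece containing $t$ has length at most $t$. If it belongs to an option of level $l$, its length is also at least $g_l>e_l/2^H>t/2^H$. Hence each time $t$ lies in at most $H$ distinct pieces.

For a machine $i$ and a piece $J$, define the *load* of $(i,J)$ as $\sum h_ox_o$, summed over the options on $i$ that have $J$ as a piece. By (9), the loads of the pieces containing any $t$ sum to at most $b_i$.

*Rounding.* Suppose $F>0$ variables are fractional. Call a load *active* if it involves more than $4H$ of them. Fewer than $F/2$ loads are active, and at most $F/2$ tasks have a fractional variable. So there is a nonzero change of the fractional variables that preserves all active loads and all task sums. Follow it until a variable becomes integral, and repeat.

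At the end, each task has one option. A load changes only after it becomes inactive, so it grows by at most $4HA_i$.

*Packing.* A task with a long option starts at the left end of its interval. Now consider the tasks with short options on machine $i$ that share an interval $I$, and let $h$ be their total option height. Each has length at most $\eta|I|$, and $\sum a_kp_k^i\le(1-\eta)h|I|$.

Reserve capacity $h+A_i$ during $I$, and start these tasks in any fixed order, each as soon as it fits. While one is waiting, more than $h$ of the reserved capacity is in use. Thus all start within the first $(1-\eta)|I|$ time units and finish inside $I$.

Each of the at most $H$ pieces containing $t$ contributes at most its original load plus $(4H+1)A_i$ to the height at time $t$. $\square$

*Proof of Theorem 2.* An optimal non-preemptive schedule is a fractional schedule. By Lemma 4, $\sum_jw_j\tilde C_j\le\theta\,\mathrm{OPT}$. Appendix B proves the same inequality when OPT may preempt without migrating.

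The solution of (LP2) describes a fractional schedule using capacities $m_i$, in which task $k$ has expected completion time at most $\tilde C_{j(k)}$. Lemma 5, followed by Lemma 4, shows that Step 2 is feasible.

By Lemma 6, the final schedule uses the stated capacities and completes task $k$ by $\theta D_k$. Its cost is at most $\theta^2\rho_2(c)\,\mathrm{OPT}\le(1+\epsilon)\rho_2(c)\,\mathrm{OPT}$. $\square$

**Corollary 1.** *The following non-preemptive ratios are achievable in polynomial time.*

*(a) On $\delta$-small instances, using capacities $m_i$: $\ 2+O(\delta\log^2(1/\delta))$ as $\delta\to0$.*

*(b) On arbitrary instances, using capacities $cm_i$: $\ 1+\frac1{2c}+O\big(\frac{\log^2c}{c^2}\big)$ as $c\to\infty$.*

*Proof.* For (a), take $\epsilon=\delta$ and capacity factor $1-\kappa(\delta)\delta$. For (b), take $\epsilon=c^{-2}$ and capacity factor $c-\kappa(\epsilon)$. $\square$

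## 5 Special Case: Machine-Independent Processing Times

Suppose $p_k^i=p_k$ for all $i\in\mathcal M_k$. The placement sets remain arbitrary. Lemma 5 discards every run that ends after its deadline, and in general such a run may be too long to use. Here it is never too long, so it can be moved earlier.

### 5.1 Scheduling Algorithm: SparePack-3

Run SparePack-2 with the deadlines $D_k=\rho_3(c)\tilde C_{j(k)}$.

### 5.2 Performance Guarantee

**Theorem 3.** *For machine-independent processing times, SparePack-3 returns a non-preemptive schedule that uses capacities $cm_i+\kappa(\epsilon)A_i$ and has cost at most $(1+\epsilon)\rho_3(c)\,\mathrm{OPT}$.*

**Lemma 7.** *For machine-independent processing times, Lemma 5 holds with $\rho_3$ in place of $\rho_2$.*

*Proof.* It suffices to treat $2\le c\le3$. Write $\rho=\rho_3(c)\ge1$, so that $6-4/\rho=6/c$.

For a run $[S,C)$, let $p$ and $D$ be the length and deadline of its task, and let $\lambda=D-p$ be the latest permissible start. We have $\lambda\ge0$ because $D_k\ge\mu_k\ge p_k$. Call the task *tight* if $p>D/2$ and *loose* otherwise.

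From each lane of width $\beta$ we build six lanes of width $c\beta/6$, by the four constructions below. To *list schedule* on two lanes means to append each copy in turn to the lane that currently ends earlier.

*(i) One lane.* Keep in place the runs with $S\le\lambda$.

*(ii) Two lanes.* List schedule the runs with $S\le2\lambda$ in order of $S$. The predecessors of a run have total length at most $S$, so it starts by $S/2\le\lambda$.

*(iii) Two lanes.* Take a *primary* copy, with key $S$, of every run with $S\le3\lambda/2$. Take a *secondary* copy, with key $3C$, of every run with $C\le D/4$. List schedule them in order of key.

A primary copy is preceded by primary copies of total length at most $S$ and secondary copies of total length at most $S/3$. It starts by $2S/3\le\lambda$.

A secondary copy is preceded by secondary copies of total length at most $C-p$. The primary copies before it, except for the last one, have total length at most $3C$. One of the two lanes does not contain that last primary copy. So the secondary copy starts by $4C-p\le\lambda$.

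*(iv) One random lane.* Draw $U$ uniformly from $[1/4,1/2]$. A run of a loose task gets a first copy if $C\le(1-U)D$, and a second if also $C\le UD$. A run of a tight task gets only a first copy, and only if $S\le\lambda/2$. Place the copies back to back in order of deadline.

To check the deadlines, fix $t$ and consider the selected runs with deadline at most $t$. Let $[S,C)$ be the last of them in the original lane.

- If its task is tight, all their copies have total length at most $2S+p\le D\le t$.
- If its task is loose, the first copies have total length at most $C\le(1-U)t$, and the second copies have total length at most $Ut$.

Thus all deadlines are met. As in Lemma 5, we divide the width of this lane among its outcomes.

*Coverage.* Let $N$ be the expected number of copies of a given run in the six lanes. It suffices to show $\mathbb E[N]\ge6-4/\rho$ for each task, where the expectation is over its runs. Its coverage is then at least $(c/6)(6/c)=1$, and Lemma 3(b) applies.

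For a tight task with $\lambda>0$, the value $N$ counts how many of the numbers $\frac12,1,\frac32,2$ are at least $S/\lambda$. Hence

$$N\ge4-2S/\lambda=2+2(D-C)/\lambda.$$

Since $\lambda<D/2$ and $\mathbb E[D-C]\ge(1-1/\rho)D\ge0$, we get $\mathbb E[N]\ge6-4/\rho$. If $\lambda=0$, then $\rho=1$ and every run starts at $0$, so $N=4\ge6-4/\rho$.

For a loose task, put $z=C/D$. We have $S=\lambda+(z-1)D$ and $D\le2\lambda$. So the run appears in (i) if $z\le1$, as a primary copy in (iii) if $z\le5/4$, and in (ii) if $z\le3/2$. Construction (iv) contributes $2$ copies if $z\le1/4$, and $3-4z$ in expectation if $1/4\le z\le3/4$. Including the secondary copy, we obtain:

| Range of $z$ | $(0,\frac14]$ | $(\frac14,\frac34]$ | $(\frac34,1]$ | $(1,\frac54]$ | $(\frac54,\frac32]$ | $(\frac32,\infty)$ |
|---|---|---|---|---|---|---|
| Lower bound on $N$ | $6$ | $6-4z$ | $3$ | $2$ | $1$ | $0$ |

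In every case $N\ge6-4z$. Since $\mathbb E[z]\le1/\rho$, the claim follows. $\square$

*Proof of Theorem 3.* Repeat the proof of Theorem 2 with Lemma 7 in place of Lemma 5. $\square$

## 6 Complexity of Algorithms

Each algorithm solves two linear programs. For fixed $c$ there are $O(\epsilon^{-1}\log(2T))$ levels, and Sections 4 and 5 use $O(\epsilon^{-8})$ options per task, machine and level. Decomposing a fractional bipartite matching and carrying out Lemma 6 take polynomial time.

The running times are therefore polynomial in the input size and $1/\epsilon$. The lanes occur only in the analysis and are never computed.

## 7 Hardness Results

**Theorem 4.** *Fix $c\ge1$, $\delta>0$ and $K\ge0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm using capacities $cm_i+KA_i$ has a constant ratio $\rho\ge1$ on $\delta$-small instances with unit sizes, in any of the following cases.*

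1. *Preemption and migration are allowed, and $\rho<\rho_1(c)$.*
2. *Migration is forbidden (with or without preemption), and $\rho<\rho_2(c)$.*
3. *Preemption is forbidden, all processing times equal $1$, and $\rho<\rho_3(c)$.*

We use the following result of Guruswami and Lee [8]. For all fixed integers $q,Q\ge2$ and all $\gamma>0$, it is NP-hard to distinguish two cases for a $qQ$-uniform hypergraph.

- **Yes:** the vertices have a $q$-coloring in which every color occurs at least $Q-1$ times in every hyperedge.
- **No:** every vertex set of measure at least $\gamma$ contains a hyperedge.

Here the whole vertex set has measure $1$.

*Proof of Theorem 4.* Let $m=Q+q-1$. In the Yes case, no color occurs more than $m$ times in a hyperedge.

Create a job for each vertex, with weight equal to its measure. For each hyperedge $e$, create a machine of capacity $sm$, where the integer $s\ge1$ is chosen below. Each vertex of $e$ gets a task of size $1$ and length $1$ on this machine. A job with no tasks has completion time $0$. We choose $Q$ after $q$ and $s$, large enough that the instance is $\delta$-small and $Q/m$ is close to $1$.

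Two observations apply in all three cases.

- In the Yes case, number the colors by nonincreasing measure. If color $r$ finishes by time $\phi(r)$, with $\phi$ nondecreasing, the cost is at most $\frac1q\sum_r\phi(r)$.
- In the No case, if every hyperedge has a job with $C_j\ge\tau$, then the jobs finishing before $\tau$ have measure less than $\gamma$. The cost is then at least $(1-\gamma)\tau$.

*Case 1.* Here $c<2$. Take $s=1$. In the Yes case, running color $r$ during $[r-1,r)$ gives $\mathrm{OPT}\le(q+1)/2$.

Each machine has total work $qQ$, so for the algorithm's schedule we may take $\tau=qQ/(cm+K)$. The ratio of the No bound to the Yes bound tends to $2/c$ as $\gamma\to0$, $Q\to\infty$, and then $q\to\infty$.

*Case 2.* Take $s=1$, a large integer $P$, and $q=\lfloor cP\rfloor+1$. Add one remote machine on which every task takes time $P$. Give it capacity at least $m$ and large enough to hold all tasks at once.

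In the Yes case, run each color $r<P$ locally during $[r-1,r)$, and start all other tasks remotely at time $0$. This gives

$$
\mathrm{OPT}\le\frac1q\sum_{r=1}^q\min\{r,P\}=P\Big(1-\frac{P-1}{2q}\Big).
$$

Without migration, a job finishing before $P$ has no remote task. If all jobs of a hyperedge finished before $P$, we would have $qQ\le(cm+K)P$. This fails for large $Q$, because $q>cP$. So we may take $\tau=P$. The ratio of the bounds tends to $1/(1-\frac1{2c})=\rho_2(c)$ as $P\to\infty$ and $\gamma\to0$.

*Case 3.* Here $c<3$. Choose $q$ and $s$ with $c<q/s\le3$. In the Yes case, run color $r$ in the unit slot ending at $\lceil r/s\rceil$. This gives

$$\mathrm{OPT}\le2-s/q+(1-2s/q)^+.$$

If all jobs of a hyperedge finish before time $2$, all $qQ$ tasks on its machine start before time $1$. They are then all running when the last one starts. This requires $qQ\le csm+K$, which fails for large $Q$. So we may take $\tau=2$. As $q/s\to c$ and $\gamma\to0$, the ratio of the bounds tends to

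$$\frac2{2-1/c+(1-2/c)^+}=\rho_3(c).$$

In each case the constants can be fixed so that the ratio of the bounds exceeds $\rho$. The cost of the algorithm's schedule then distinguishes Yes from No. $\square$

**Corollary 2.** *Fix $c\ge1$ and one of the three settings of Theorems 1–3, with its curve $\rho_n$. For every $\epsilon>0$ there is $\delta>0$ such that ratio $\rho_n(c)+\epsilon$ is achievable on $\delta$-small instances using capacities $cm_i$. Unless $\mathrm P=\mathrm{NP}$, no ratio in $[1,\rho_n(c))$ is achievable for any $\delta>0$.*

*Proof.* By continuity, choose rationals $c'\in(1/2,c)$ and $\epsilon'>0$ with $(1+\epsilon')\rho_n(c')\le\rho_n(c)+\epsilon$. Apply Theorem $n$ with these parameters and $\delta=(c-c')/\kappa(\epsilon')$. The lower bound is Theorem 4. $\square$

## 8 Conclusions

For small tasks, we determined the value of extra capacity to a polynomial-time scheduler in three settings. All three thresholds equal $2$ without extra capacity, and they separate as capacity grows. The threshold reaches $1$ at $c=2$ with migration, and at $c=3$ for non-preemptive scheduling with machine-independent times. In the general model without migration it never reaches $1$.

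The constants in $\kappa(\epsilon)$ are large, and we have not evaluated the algorithms experimentally. We also do not determine the exact thresholds for tasks as large as a whole machine. For such tasks with migration, Theorems 1 and 4 place the capacity factor needed for an approximation scheme between $2$ and $3$. Closing this gap, and extending Lemmas 5 and 7 to release times or several resources, remain open.

## References

[1] M. Shafiee and J. Ghaderi. Scheduling parallel-task jobs subject to packing and placement constraints. arXiv:2004.00518, 2020.

[2] J. R. Correa, M. Skutella and J. Verschae. The power of preemption on unrelated machines and applications to scheduling orders. *Math. Oper. Res.* 37, 2012.

[3] A. Lindermayr, Z. Liu and N. Megow. Polytope scheduling with groups: unified models and optimal guarantees. arXiv:2501.17682, 2025.

[4] R. Murray, S. Khuller and M. Chao. Scheduling distributed clusters of parallel machines: primal-dual and LP-based approximation algorithms. arXiv:1610.09058, 2016.

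[5] M. Mastrolilli, M. Queyranne, A. S. Schulz, O. Svensson and N. A. Uhan. Minimizing the sum of weighted completion times in a concurrent open shop. *Oper. Res. Lett.* 38, 2010.

[6] S. Sachdeva and R. Saket. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. CCC 2013.

[7] N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. ICALP 2010.

[8] V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. SODA 2015; ECCC TR14-043.

[9] C. A. Phillips, C. Stein, E. Torng and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica* 32, 2002.

[10] J. Kulkarni and S. Li. Flow-time optimization for concurrent open-shop and precedence constrained scheduling models. arXiv:1807.02553, 2018.

[11] A. S. Schulz and M. Skutella. Random-based scheduling: new approximations and LP lower bounds. RANDOM 1997.

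[12] M. Queyranne and M. Sviridenko. A $(2+\epsilon)$-approximation algorithm for the generalized preemptive open shop problem with minsum objective. *J. Algorithms* 45, 2002.

[13] S. Im, B. Moseley, K. Pruhs and M. Purohit. Matroid coflow scheduling. ICALP 2019.

[14] L. Rohwedder and L. Schnaars. Graph scheduling with group completion times. arXiv:2606.31530, 2026.

[15] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62, 1993.

[16] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[17] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica* 2, 1987.

[18] R. McNaughton. Scheduling with deadlines and loss functions. *Management Sci.* 6, 1959.

[19] F. Galvin. The list chromatic index of a bipartite multigraph. *J. Combin. Theory Ser. B* 63, 1995.

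## Appendix A: Proofs Related to SparePack-2

### A.1 Proof of Lemma 3

(a) Process the runs on machine $i$ in order of start time. Give a run of task $k$ with probability $x$ a finite union of subintervals of $[0,b_i)$, of total length $a_kx$. Choose it disjoint from the sets of the earlier runs still in progress at its start. The bound on expected height makes this possible.

Now group the points of $[0,b_i)$ by the set of runs to which they were given. Each group defines a lane, whose width is the measure of the group.

(b) Give each occurrence of task $k$ in a lane of width $\beta$ the probability $\beta/a_k$, divided by the coverage of $k$. These probabilities sum to $1$. At any time, the lane contributes at most $\beta$ to the expected height. $\square$

### A.2 Proof of Lemma 4

Decompose the schedule into lanes, and fix a lane of width $\beta$. A run of task $k$ in it represents probability $\beta/a_k$. Give each run the level $l$ of its completion time. Call it short if its length is at most $\eta G_l$, and long otherwise.

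We rebuild the lane from left to right, with a cursor that starts at $0$, treating the levels in increasing order.

*Short runs of level $l$.* Suppose their total length is $P>0$. Move the cursor to the next strictly larger multiple of $G_l$. Reserve the following

$$q=\Big\lceil\frac P{(1-2\eta)G_l}\Big\rceil$$

intervals of length $G_l$. Divide the probability of each short run equally among the corresponding $q$ options. The total height on each of these intervals is

$$
\sum_{\text{short runs}}\frac\beta{q\,n_o}\le\frac{\beta P}{q(1-2\eta)G_l}\le\beta .
$$

The cursor advances by at most $P/(1-2\eta)+2G_l$.

*Long runs of level $l$.* For each such run, of length $p$, move the cursor to the next strictly larger multiple of $g_l$. Reserve an interval of length $\lceil p/g_l\rceil g_l$, and assign the run's probability to this option. It contributes height $\beta$. Since $p>\eta G_l=g_l/\eta$, the cursor advances by at most $p+2g_l\le p/(1-2\eta)$.

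The runs of level at most $l$ have total length at most $d_l$. Since $\eta\le1/8$, the position of the cursor after level $l$ is at most

$$
\frac{d_l}{1-2\eta}+2\eta^2\sum_{l'\le l}d_{l'}\le\Big(\frac1{1-2\eta}+2\eta(1+\eta)\Big)d_l\le(1+5\eta)d_l=e_l .
$$

All reserved intervals therefore define valid options. They are disjoint, so the lane contributes height at most $\beta$ at every time. Summing over the lanes gives (9), and the probability of each level is preserved. $\square$

## Appendix B: Comparison with Preemption Without Migration

McNaughton's theorem [18] states that preemption cannot lower the minimum total weighted completion time on identical parallel processors when all jobs are available at time $0$.

Take an optimal preemptive schedule without migration, with task completion times $C_k^*$. Regard machine $i$ as $m_i$ identical processors. Regard each task $k$ assigned to it as $a_k$ independent copies of length $p_k^i$. The given schedule completes these copies at time $C_k^*$.

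For arbitrary numbers $y_k\ge0$, give each copy of task $k$ the weight $y_k/a_k$. By McNaughton's theorem, some non-preemptive schedule of the copies without idle time satisfies

$$\sum_ky_k\bar C_k\le\sum_ky_kC_k^*,$$

where $\bar C_k$ is the average completion time of the copies of $k$. There are finitely many such schedules, and all end by $T$. By the minimax theorem, some distribution over them has $\mathbb E[\bar C_k]\le C_k^*$ for every $k$.

Choose a schedule from this distribution, and then a uniformly random copy of each task. The expected height at any time equals the expected number of busy processors, which is at most $m_i$. Doing this on every machine gives a fractional schedule that uses capacities $m_i$ and has expected completion times at most $C_k^*$. By Lemma 4, the value of (LP2) is at most $\theta\,\mathrm{OPT}$. $\square$
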